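\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\pot}{pot}
\DeclareMathOperator{\ham}{d_H}

\title{A Simple Neuro-RAM Unit for Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{neuro-RAM} is a spiking neural network that receives $n$ data bits and an index, and returns the indexed bit. Lynch, Musco and Parter showed that $O(n/t)$ auxiliary neurons suffice to do this in $t\le\sqrt n$ rounds. We give a short proof of their theorem. Our network selects a block of the data by cancellation in a linear sum, and runs a binary search on that block which stops at the requested bit. It needs no address decoders and no output latch, and its correctness comes down to one invariant. The same construction covers the whole tradeoff, down to the least possible running time of two rounds.

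We also shorten the proof of the accompanying lower bound. Counting truth tables directly, without VC dimension, improves it from $\Omega\big(\frac{n}{t\log^2 n}\big)$ to $\Omega\big(\frac{n}{t\log n}\big)$, even for success probability $2/3$.
\end{abstract}

\section{Introduction}

A recurrent network can use a neuron many times, and so can trade size for time. Lynch, Musco and Parter \cite{LMP17} determined this tradeoff, up to logarithmic factors, for the task of reading one bit from a memory. Our goal is to make their result easy to verify.

\paragraph{Spiking Neural Network (SNN) Model}
An SNN is a synchronous network of noisy threshold units. Each neuron either excites all of its out-neighbors or inhibits all of them, and the inputs can only excite. The costs of a network are its running time and its number of \emph{auxiliary} neurons, those that are neither inputs nor outputs. Section~\ref{sec:model} gives the definitions.

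\subsection{The Neuro-RAM Problem}

\begin{definition}[Indexing]
Let $n\ge2$ be a power of two. The input consists of data $X=(x_0,\dots,x_{n-1})\in\{0,1\}^n$ and the binary representation $Y\in\{0,1\}^{\log n}$ of an integer $\dec(Y)\in\{0,\dots,n-1\}$. The required output is $x_{\dec(Y)}$.
\end{definition}

\paragraph{Relation to Prior Work}
The only earlier proof of the upper bound that we know is the original one \cite[Section 3 and Appendix A]{LMP17}. It splits $X$ into buckets and stores each bucket, with binary weights, in the potential of one neuron. It then recovers the bits of one bucket, most significant first, using a chain of clock neurons and feedback from self-exciting memory neurons. We keep these ideas and simplify the way in which the process is controlled.

Hitron, Musco and Parter \cite[Lemma 12]{HMP20} later gave a decoder for potentials that needs no clock. It uses one copy of the encoding neuron for each bit, so applying it to every bucket would cost $n$ neurons. For lower bounds, the closest work is again \cite{LMP17}, which extends Koiran's bound for threshold circuits \cite{Koi96}.

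\subsection{Our Contributions}

\subsubsection{A Simpler Neuro-RAM Unit}

We reprove the main theorem of \cite{LMP17}. Here, `with high probability' means with probability at least $1-n^{-\gamma}$, where $\gamma>0$ is any constant chosen in advance.

\begin{theorem}[$t$-round Neuro-RAM; Theorem 2 of \cite{LMP17}]\label{thm:main}
For all integers $2\le t\le\sqrt n$, indexing can be solved with high probability in $t$ rounds by an SNN with at most $19n/t$ auxiliary neurons. In particular, $O(\sqrt n)$ auxiliary neurons and $O(\sqrt n)$ rounds suffice.
\end{theorem}

The condition $t\ge2$ is not stated in \cite{LMP17}, but it is necessary: no SNN of any size solves indexing in one round (Observation~\ref{obs:monotone}).

\paragraph{Selection by Cancellation}
The network of \cite{LMP17} decodes the bucket address and uses it to silence every encoding neuron but one. We feed the address, as a number, directly to encoding neurons with staggered thresholds. Those below the address always fire, and those above it never do. Subtracting the address from the number of spikes therefore leaves the response of the selected bucket. This step is in the spirit of the telescoping sums of threshold logic \cite{Min61,SRK91}.

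\paragraph{Stopping the Search}
The network of \cite{LMP17} scans the whole bucket and must capture the right bit as it passes. For this it uses a second address decoder, a trigger neuron for each position, and a latch on the output. Its clock is a pulse that is started by the data and kept from restarting by inhibition, which makes $X=0$ a separate case. Our clock is a chain of neurons that switch on, stay on, and go no further than the index allows. The search halts at the right bit, and the output just copies the latest comparison. None of the other machinery is needed.

These two changes replace the nine lemmas and two corollaries of the original analysis by a selection identity and an invariant. Signs and noise are handled once, by a standard conversion.

\subsubsection{A Simpler and Stronger Lower Bound}

\begin{theorem}[Lower Bound for Neuro-RAM]\label{thm:lbIntro}
An SNN that solves indexing in $t$ rounds with probability at least $2/3$ has $\Omega\big(\frac{n}{t\log n}\big)$ auxiliary neurons.
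\end{theorem}

The bounds of \cite[Theorem 8 and Corollary 9]{LMP17} have $\log^2 n$ in the denominator for success probability $1-\frac1{2n}$, and $\log^3 n$ for success probability $2/3$. Their proof converts two counts of functions into bounds on VC dimension. We compare the counts themselves.

\section{Computational Model and Preliminaries}\label{sec:model}

\subsection{Network Structure}

We use the model of \cite{LMP17}. An SNN has input neurons, auxiliary neurons and, in this paper, a single output neuron $z$. It has real edge weights $w(v,u)$ and biases $b(u)\ge0$. No edge enters an input. Every neuron is \emph{excitatory} (all outgoing weights are $\ge0$) or \emph{inhibitory} (all are $\le0$), and the inputs and $z$ must be excitatory.

\subsection{Network Dynamics}

Let $u^\tau\in\{0,1\}$ indicate whether $u$ fires in round $\tau$. The inputs are held fixed, and all other neurons are silent in round $0$. In round $\tau\ge1$, given the past, the non-input neurons fire independently, $u$ with probability
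\[
\frac{1}{1+e^{-\pot(u,\tau)/\lambda}},\qquad\text{where}\quad \pot(u,\tau)=\sum_v w(v,u)\,v^{\tau-1}-b(u).
\]
The temperature $\lambda>0$ is arbitrary. The network solves indexing in $t$ rounds with probability $\rho$ if $\Pr[z^t=x_{\dec(Y)}]\ge\rho$ for all $X,Y$.

\subsection{Additional Notation}

We write $[P]$ for the indicator of a statement $P$, and $0.\beta_1\cdots\beta_j$ for the binary fraction $\sum_{s\le j}2^{-s}\beta_s$.

\paragraph{Threshold Networks}
A \emph{threshold network} starts in the same state as an SNN, but its gates follow the deterministic rule $u^\tau=[\sum_v w(v,u)v^{\tau-1}\ge\theta_u]$, and a gate may have outgoing weights of both signs. We abbreviate the rule as $u\leftarrow[\sum_v w(v,u)v\ge\theta_u]$. The following conversion is folklore; both of its ingredients are applied to individual neurons in \cite{LMP17}.

\begin{lemma}[Conversion to an SNN]\label{lem:convert}
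Consider a threshold network with $a$ auxiliary gates, integer weights, positive integer thresholds, no negative weight out of an input, and no edge out of $z$. For any $t\ge1$ and $\delta\in(0,1)$, there is an SNN with $2a$ auxiliary neurons that, on each input, has the same outputs in rounds $1,\dots,t$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Replace each auxiliary gate by an excitatory and an inhibitory copy. Both copies receive all the incoming edges of the gate. Its positive outgoing edges leave from the first copy and its negative ones from the second. Multiply all weights by $2L$, and replace each threshold $\theta$ by the bias $L(2\theta-1)$, where $L=\lambda\ln((2a+1)t/\delta)>0$. The result is a legal SNN.

Suppose that every neuron has so far agreed with its gate. By integrality, its next potential is at least $L$ if the gate is about to fire, and at most $-L$ otherwise. So it disagrees with probability at most $e^{-L/\lambda}$. A first disagreement thus occurs by round $t$ with probability at most $(2a+1)t\,e^{-L/\lambda}=\delta$.
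\end{proof}

\section{Neuro-RAM Network}\label{sec:upper}

We prove Theorem~\ref{thm:main} in the following form.

\begin{theorem}[Neuro-RAM with Buckets of Size $k$]\label{thm:bucket}
Let $k$ be a power of two with $1\le k\le n$, let $t\ge2k$, and let $\delta\in(0,1)$. There is an SNN with $4n/k+6k$ auxiliary neurons such that for all $X,Y$, with probability at least $1-\delta$, we have $z^\tau=x_{\dec(Y)}$ in every round $2k\le\tau\le t$.
\end{theorem}

\subsection{Construction}

Write $\dec(Y)=pk+q$ with $0\le q<k$. Since $k$ is a power of two, $p$ and $q$ are linear forms in the bits of $Y$ with nonnegative integer coefficients. For $0\le i<n/k$, the \emph{value} of bucket $i$ is the linear form
\[
V_i=0.x_{ik}\,x_{ik+1}\cdots x_{ik+k-1}\in[0,1).
\]
Write $V_p=0.\beta_1\cdots\beta_k$. The required output is $\beta_{q+1}$. We find it by binary search, using the fact that for $0\le j<k$,
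\begin{equation}\label{eq:search}
\beta_{j+1}=[\,V_p\ge0.\beta_1\cdots\beta_j1\,].
\end{equation}

Our threshold network has gates $e_i,g_i$ for $0\le i<n/k$, clock gates $c_1,\dots,c_{2k}$, and memory gates $d_1,\dots,d_k$. The \emph{test point} $T$ and the \emph{comparison bit} $B$ are not gates, but abbreviations:
\[
T=\frac12+\sum_{s=1}^{k}2^{-s}\Big(d_s-\frac{c_{2s}}2\Big),\qquad\qquad B=\sum_{i}(e_i-g_i).
\]
We write $T^\tau,B^\tau$ for their values in round $\tau$. The complete network is:
\begin{align}
e_i&\leftarrow[\,p+V_i-T\ge i\,], & g_i&\leftarrow[\,p\ge i+1\,],\label{eq:select}\\
c_1&\leftarrow[\,2q\ge1\,], & c_r&\leftarrow[\,2k\,c_{r-1}+2q\ge2k+r\,]\quad(r\ge2),\label{eq:clock}\\
d_s&\leftarrow[\,2d_s+B+c_{2s-1}-c_{2s}\ge2\,], & z&\leftarrow[\,B\ge1\,].\label{eq:memory}
\end{align}

\subsection{Bucket Selection}

\begin{lemma}[Selection by Cancellation]\label{lem:select}
If $0<T^\tau<1$, then $B^{\tau+1}=[\,V_p\ge T^\tau\,]$.
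\end{lemma}

\begin{proof}
We have $|V_i-T^\tau|<1$ for all $i$. So by \eqref{eq:select}, in round $\tau+1$ both $e_i$ and $g_i$ fire if $i<p$, and neither fires if $i>p$. In the remaining pair, $g_p$ is silent and $e_p$ fires exactly when $V_p\ge T^\tau$.
\end{proof}

\subsection{Bucket Decoding}

Since $2q<2k$, rule \eqref{eq:clock} says that $c_r$ fires exactly when $r\le2q$ and its predecessor, if it has one, has just fired. Hence
\begin{equation}\label{eq:time}
c_r^\tau=[\,r\le\min(\tau,2q)\,],\qquad\text{and so}\qquad c_{2s-1}^\tau-c_{2s}^\tau=[\,\tau=2s-1\text{ and }s\le q\,].
\end{equation}
Let $j(\tau)=\min(\lfloor\tau/2\rfloor,q)$, so that $c_{2s}^\tau=[\,s\le j(\tau)\,]$. We show that in round $\tau$ the memory holds the first $j(\tau)$ bits of $V_p$, and the next bit is being tested.

\begin{lemma}[Search Invariant]\label{lem:invariant}
For every $\tau\ge0$:
\[
\text{(a)}\ \ d_s^\tau=\beta_s\,c_{2s}^\tau\ \text{ for all }s,\qquad\qquad\text{(b)}\ \ B^{\tau+1}=\beta_{j(\tau)+1}.
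\]
\end{lemma}

\begin{proof}
For each $\tau$, (a) implies (b). Indeed, with $j=j(\tau)$, it gives
\[
T^\tau=\frac12+\sum_{s\le j}2^{-s}\Big(\beta_s-\frac12\Big)=0.\beta_1\cdots\beta_j1,
\]
and (b) follows from Lemma~\ref{lem:select} and \eqref{eq:search}.

Both sides of (a) vanish in round $0$. Assume the lemma up to $\tau$. Then $B^\tau\in\{0,1\}$, by (b) or because $B^0=0$. Fix $s$, and apply \eqref{eq:memory} and \eqref{eq:time}. If $\tau=2s-1$ and $s\le q$, then in round $\tau+1$ the gate $c_{2s}$ goes from $0$ to $1$, and $d_s$ goes from $0$ to $B^{2s-1}$, which is $\beta_s$ by (b). Otherwise $c_{2s}$ does not change, and neither does $d_s$, since $[\,2d_s^\tau+B^\tau\ge2\,]=d_s^\tau$. In both cases (a) holds for $\tau+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bucket}]
If $\tau\ge2k$, then $j(\tau-2)=q$. So Lemma~\ref{lem:invariant} gives $z^\tau=B^{\tau-1}=\beta_{q+1}=x_{\dec(Y)}$.

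The network has $2n/k+3k$ auxiliary gates, and no edge leaves $z$. The inputs enter only through $p$, $q$ and the $V_i$, always with nonnegative weights. All thresholds are positive (that of $e_i$ is $i+\frac12$), and all weights and thresholds become integers when multiplied by $2^{k+1}$. Now apply Lemma~\ref{lem:convert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Theorem~\ref{thm:bucket}, take $\delta=n^{-\gamma}$ and let $k$ be the power of two with $t/4<k\le t/2$. As $t^2\le n$, the number of auxiliary neurons is at most $16n/t+3t\le19n/t$.
\end{proof}

\section{Lower Bound for Neuro-RAM}\label{sec:lower}

We now prove Theorem~\ref{thm:lbIntro}. Fix an SNN with $\ell$ auxiliary neurons that solves indexing in $t$ rounds with probability at least $2/3$. Once its noise is fixed, the network can compute only a few functions of $Y$ as $X$ varies. Yet these functions must approximate a constant fraction of all $2^n$ truth tables.

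\subsection{Reduction to a Deterministic Network}

Following \cite[Lemma 11]{LMP17}, we move the randomness into the thresholds. For each non-input neuron $u$ and round $1\le\tau\le t$, independently draw a real number $\eta_{u,\tau}$ with $\Pr[\eta_{u,\tau}\le\xi]=1/(1+e^{-\xi/\lambda})$, and set
\begin{equation}\label{eq:noise}
u^\tau=[\,\pot(u,\tau)\ge\eta_{u,\tau}\,].
\end{equation}
On each input this reproduces the dynamics of the SNN. We use the same $\eta$ for all inputs.

\begin{observation}[Degenerate Networks]\label{obs:monotone}
We must have $t\ge2$ and $\ell\ge1$.
\end{observation}

\begin{proof}
Otherwise only the inputs and $z$, all of which are excitatory, can influence $z^t$. By \eqref{eq:noise}, $z^t$ is then a nondecreasing function of the input bits for every $\eta$, and hence so is $\Pr[z^t=1]$. But for $X=(1,0,\dots,0)$, this probability is at least $2/3$ when $\dec(Y)=0$ and at most $1/3$ when $\dec(Y)=1$.
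\end{proof}

\subsection{Counting Truth Tables}

Given $\eta$ and $X$, the \emph{table} of $u$ in round $\tau$ is the function $Y\mapsto u^\tau$, viewed as a string in $\{0,1\}^n$. Let $F_\eta(X)$ be the table of $z$ in round $t$. The next lemma treats $X$ as a shift of the thresholds, as in \cite{Koi96,LMP17}, and uses the gate-by-gate count of Baum and Haussler \cite{BH89}.

\begin{lemma}[Few Tables]\label{lem:count}
For each $\eta$, the map $F_\eta$ takes at most $(n+1)^{(\ell+1)t}$ values.
\end{lemma}

\begin{proof}
Fix the tables of all $\ell+1$ non-input neurons in round $\tau-1$. They determine the total weighted input $h(Y)$ that a neuron $u$ receives in round $\tau$ from the neurons outside $X$. By \eqref{eq:noise}, $u^\tau=[\,h(Y)\ge\theta\,]$, where $\theta=b(u)+\eta_{u,\tau}-\sum_iw(x_i,u)x_i$ does not depend on $Y$. As $\theta$ varies, the sets $\{Y:h(Y)\ge\theta\}$ form a chain of subsets of an $n$-element set, so there are at most $n+1$ of them. Thus the tables of one round have at most $(n+1)^{\ell+1}$ possible continuations to the next. In round $0$ all tables are zero, and the bound follows.
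\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbIntro}]
Let $X$ be uniformly random, and let $\ham$ denote Hamming distance. Each bit of $F_\eta(X)$ differs from the corresponding bit of $X$ with probability at most $1/3$. So we can fix $\eta$ with $\mathrm{E}_X\,\ham(X,F_\eta(X))\le n/3$. By Markov's inequality, $\ham(X,F_\eta(X))\le2n/5$ with probability at least $1/6$.

By Hoeffding's inequality \cite{Hoe63}, a sum of $n$ independent uniform bits is at most $(\frac12-\epsilon)n$ with probability at most $e^{-2\epsilon^2n}$, for any $\epsilon>0$. Hence $X$ lies within distance $2n/5$ of a given string with probability at most $e^{-n/50}$. Lemma~\ref{lem:count} and a union bound give
\[
\frac16\le(n+1)^{(\ell+1)t}\,e^{-n/50},\qquad\text{that is,}\qquad(\ell+1)\,t\ge\frac{n/50-\ln6}{\ln(n+1)}.
\]
Finally, $\ell+1\le2\ell$ by Observation~\ref{obs:monotone}, so $\ell=\Omega\big(\frac{n}{t\log n}\big)$.
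\end{proof}

\end{document}
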